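# SUCCESSIVE APPROXIMATIONS WITH A LONG HORIZON AND A DISCOUNT FACTOR NEAR ONE

Claude

*Autonomous unpublished manuscript*

AMS subject classification: 90C40

**ABSTRACT.** We study the $n$-period Markovian decision problem with $N$ states and finitely many actions when $n\to\infty$ and the discount factor $\alpha\to1$ at arbitrary relative speeds. The model is fixed, and its chain structure and periodicity are unrestricted. We give a formula for the maximal expected discounted return with an error of order $\alpha^n\{(1-\alpha)\,|\log(1-\alpha)|+\rho^n\}$, where $\rho<1$. This order cannot be improved in general. We then determine how much total undiscounted return is lost by using a discount optimal policy. Along each residue class of $n$ modulo a period of the model, this loss is asymptotically a step function. Its finitely many jumps, if any, lie at $n(1-\alpha)=k\log n-k\log\log n+\text{constant}$, where $k$ is an integer with $0\le k\le N-1$. The value $k=N-1$ occurs for every $N\ge3$.

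---

Consider a system with states $1,\dots,N$ which is controlled during $n$ periods $t=0,\dots,n-1$. An action $a$ from the finite set $A(i)$, taken in state $i$, earns $r(i,a)$ and moves the system to state $j$ with probability $p_{ij}(a)$. A terminal reward $V_0(j)$ is paid in the final state. Policies may be randomized and may depend on the history. We write $X_t$ and $\Delta_t$ for the state and the action in period $t$.

HORDIJK and TIJMS [7] compared this problem with its discounted version. They proved that, for fixed $n$ and $\alpha$ sufficiently near 1, the discount optimal decisions are optimal without discounting, and the undiscounted optimal decisions are $\varepsilon$-optimal with discounting. Their argument is by compactness and does not say how near to 1 the discount factor must be. We ask how this depends on the horizon, and what is lost when the discount factor is not near enough.

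Each of the two limits involved is well understood separately. For an infinite horizon and $\alpha\to1$ we have the theory of BLACKWELL [2] and of MILLER and VEINOTT [12]. Bounds on the corresponding thresholds for $\alpha$ are given by BOONE [3] and by ALLAMIGEON et al. [1]. For $\alpha=1$ and $n\to\infty$, the work begun by BROWN [4] was completed by SCHWEITZER and FEDERGRUEN [15, 16]. For $\alpha<1$ and $n\to\infty$ there is the turnpike theorem of SHAPIRO [17], whose dependence on $\alpha$ is studied by LEWIS and PAUL [10] and by FEINBERG and HE [6].

Less is known when both parameters vary. Under ergodicity assumptions, MORTON and WECKER [13] and CHOW and QIN [5] obtain geometric convergence of relative values at a rate which survives as $\alpha\to1$. Limit theorems for general weights, such as those of ZILIOTTO [18], concern the return per period, and so do not detect a bounded loss in total return. The scheme of [8] changes the discount factor at every iteration and is a different recursion. To our knowledge, the joint limit of the total return has not been determined for general chain structure.

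We shall show that the $n$-period discounted problem behaves as a compromise between the two classical problems. One has to choose, from a finite set of periodic policies, one which minimizes

$$(1-\alpha^n)\times(\text{loss in the infinite period discounted problem})+\alpha^n\times(\text{loss in the undiscounted problem}).$$

This is theorem 1. Its error is small even after division by $\alpha^n$, which allows us to follow the optimal policies when $\alpha^n$ is as small as a power of $1-\alpha$. The resulting step function is described in theorem 2, and the thresholds for $\alpha$ in theorem 3. The constants in our estimates depend on the model and are not computed.

Weighted sums of discounted and average criteria were studied as objectives by KRASS, FILAR and SINHA [9]. Here a weighted criterion arises from the ordinary problem. The main step is lemma 3, in which the terminal reward is replaced by an annuity paid from the first period onwards.

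## DEFINITIONS AND PRELIMINARIES

Write $P_av(i)=\sum_jp_{ij}(a)v(j)$, and let $\|\cdot\|$ be the maximum norm. For $0<\alpha\le1$ put $V_0(i,\alpha)=V_0(i)$ and

$$V_{n+1}(i,\alpha)=\max_{a\in A(i)}\Big\{r(i,a)+\alpha\sum_jp_{ij}(a)V_n(j,\alpha)\Big\},\qquad(1\le i\le N).\tag{1}$$

Let $V_n(i)=V_n(i,1)$. As in [7], $F_n(\alpha)$ is the set of decision rules which attain the maximum in (1) in every state, $F_n(\alpha,\varepsilon)$ is the set of those which come within $\varepsilon$ of it, and $F_n=F_n(1)$.

A policy is *$(n,\alpha)$-optimal* for the initial state $i$ if its expected discounted $n$-period return is $V_n(i,\alpha)$. With probability one such a policy uses only maximizing actions of (1). For any policy $R$, let $U_n(i,R)$ be its expected undiscounted $n$-period return, including the terminal reward. Its *loss* is

$$\Lambda_n(i,R)=V_n(i)-U_n(i,R).$$

Let $V_\alpha(i)$ be the maximal infinite period discounted return and $g(i)$ the maximal average return. Put

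$$\delta=1-\alpha,\qquad\sigma_n=\sum_{t<n}\alpha^t,\qquad\kappa(i,a)=g(i)-P_ag(i),\qquad B(i)=\{a\in A(i)\mid\kappa(i,a)=0\}.$$

We use the following known results [2], [14, chapters 9 and 10]. We have $\kappa\ge0$. There is a stationary policy $f^*$, with $f^*(i)\in B(i)$, which attains $V_\alpha$ for all $\alpha$ near 1. There is a function $h$ such that

$$V_\alpha(i)=g(i)/\delta+h(i)+O(\delta),\qquad\max_{a\in B(i)}\{r(i,a)+P_ah(i)\}=g(i)+h(i).\tag{2}$$

Further, there are an integer $d\ge1$, a number $0<\rho<1$ and functions $L_n$ with $L_{n+d}=L_n$ such that

$$V_n(i)=ng(i)+L_n(i)+O(\rho^n).\tag{3}$$

The limits along residue classes exist by [15]. The geometric rate follows from [16], applied to the model in which $d$ periods form one step.

Throughout, $C$ and the constants in $O(\cdot)$ depend only on the model, including $V_0$. We assume $\delta\le\delta_0$, where $\delta_0\le1/e$ is a positive constant of the model which will be decreased finitely many times. We put

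$$\eta=\delta\log(1/\delta)+\rho^n.$$

**LEMMA 1.** *Let $v_n(i,\alpha)=V_n(i,\alpha)-\sigma_ng(i)$, where $0\le\delta\le\delta_0$.*

(a) *The numbers $v_n(i,\alpha)$ are uniformly bounded. There is an integer $m_0$ such that for $n\ge m_0$ every maximizing action in (1) belongs to $B(i)$.*

(b) *For every $m$ we have $v_m(i,\alpha)=v_m(i,1)+O(m\delta)$, and every $(m,\alpha)$-optimal policy $R$ has $\Lambda_m(i,R)=O(m\delta)$.*

*Proof.*

(a) The map $Tv(i)=\max_a\{r(i,a)+P_av(i)\}$ is nonexpansive. Let $h^0$ be $h$ plus a sufficiently large multiple of $g$. By (2), $T(h^0+ug)=h^0+(u+1)g$ for all $u\ge0$. Take $u=\alpha\sigma_n$ and compare with (1). This gives

$$\|v_{n+1}-h^0\|\le\|\alpha v_n-h^0\|\le\alpha\|v_n-h^0\|+\delta\|h^0\|,$$

so $v_n$ is bounded. Relation (1) says that

$$r(i,a)-g(i)+\alpha P_av_n(i)-v_{n+1}(i)-\alpha\sigma_n\kappa(i,a)\le0,\tag{4}$$

with equality for maximizing actions. For these actions $\alpha\sigma_n\kappa(i,a)\le C$. If $n\ge m_0$ and $\alpha^{m_0}\ge\frac12$, then $\alpha\sigma_n\ge m_0/2$. For $m_0$ large this forces $\kappa(i,a)=0$.

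(b) Put $\hat V_n=v_n+ng$. The quantity $r(i,a)+P_a\hat V_n(i)-\hat V_{n+1}(i)$ equals the left side of (4) plus

$$\delta P_av_n(i)-(n-\alpha\sigma_n)\kappa(i,a),$$

and $0\le n-\alpha\sigma_n\le n^2\delta$. It is therefore at most $C\delta$ for every action. For a maximizing action it is at least $-C\delta$, because then $\kappa(i,a)=0$ or $n<m_0$. Summing expectations over $m$ periods, we find $U_m(i,R)\le\hat V_m(i)+Cm\delta$ for every $R$, and $U_m(i,R)\ge\hat V_m(i)-Cm\delta$ for $(m,\alpha)$-optimal $R$. Both assertions follow.

## PERIODIC POLICIES AND THE REDUCED MODEL

The *reduced model* has states $x=(i,n\bmod d)$, where $n$ is the number of periods to go. Its actions in $x$ are those of $B(i)$, and the second coordinate decreases by one in each period. A deterministic stationary policy of the reduced model is called a *periodic policy*. There are finitely many of these, and $f^*$ is one of them. For $a\in B(i)$ define

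$$L(x)=L_n(i),\qquad w(x,a)=P_aL_{n-1}(i),\qquad c(x,a)=L(x)+g(i)-r(i,a)-w(x,a).$$

By (3) and lemma 1(a), $c\ge0$, and in every state $c$ vanishes for some action.

Fix an initial state $x=(i,n\bmod d)$ and a policy $R$ of the reduced model. For a function $\phi$ of the state and the action, let $\phi_t$ be its expectation in period $t$. Put

$$K_q(R)=\sum_{t<q}\alpha^t(c_t+\delta w_t),\qquad(1\le q\le\infty).$$

Since only actions from the sets $B(\cdot)$ are used, $E\,g(X_t)=g(i)$ for all $t$. Also $w_t=E\,L_{n-t-1}(X_{t+1})$. Hence, by telescoping,

$$\sum_{t<q}\alpha^tr_t+\alpha^qE\,L_{n-q}(X_q)=\sigma_qg(i)+L(x)-K_q(R).\tag{5}$$

For a periodic policy $\pi$ with infinite period discounted return $V_\alpha(x,\pi)$, define

$$D_\alpha(x,\pi)=V_\alpha(i)-V_\alpha(x,\pi),\qquad\ell(x,\pi)=\sum_{t=0}^\infty c_t,\qquad\Pi(x)=\{\pi\mid\ell(x,\pi)<\infty\}.$$

Thus $D_\alpha\ge0$ is the loss of $\pi$ in the infinite period discounted problem. The number $\ell\ge0$ is its limiting loss in the undiscounted problem, when it is followed until a time far from both ends of the horizon and an optimal policy is used afterwards. Letting $q\to\infty$ in (5), we obtain

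$$K_\infty(\pi)=K^*+D_\alpha(x,\pi),\qquad\text{where }K^*=g(i)/\delta+L(x)-V_\alpha(i)=O(1).\tag{6}$$

Consequently $\pi\in\Pi(x)$ if and only if $D_\alpha(x,\pi)$ is bounded as $\alpha\to1$. So $\Pi(x)$ contains $f^*$, for which $D_\alpha=0$. It also contains a policy for which $\ell=0$.

If $\pi\in\Pi(x)$, then $c$ vanishes on the recurrent states accessible from $x$. Hence $c_t$ tends to zero geometrically, and

$$\sum_{t=0}^\infty\alpha^tc_t=\ell(x,\pi)+O(\delta).\tag{7}$$

For $z\ge0$ and $|s|\le\frac12$ define

$$\Phi_s(z)=\min_{\pi\in\Pi(x)}\{(1+s)\ell(x,\pi)+zD_\alpha(x,\pi)\},$$

where the dependence on $x$ and $\alpha$ is suppressed. Taking $\pi=f^*$ shows that $0\le\Phi_s\le C$. A minimizing policy therefore has $(1+z)D_\alpha\le C$, and so

$$0\le\Phi_s(z')-\Phi_s(z)\le C\,\frac{z'-z}{1+z},\qquad(z'\ge z).\tag{8}$$

By an *ergodic distribution* we mean the stationary distribution of the state and the action on a recurrent class of a periodic policy. There are finitely many of these.

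**LEMMA 2.** *If $\phi$ has a nonnegative mean under every ergodic distribution, then $\sum_{t<q}\phi_t\ge-C\|\phi\|$ for every policy of the reduced model and every finite $q$.*

*Proof.* The functions with this property form a polyhedral cone, which has finitely many generators. If $\phi$ is a generator, then the model with rewards $-\phi$ has a nonpositive maximal average return in every state. By (3) applied to that model, $\sum_{t<q}\phi_t$ is bounded below, uniformly in $q$ and in the policy.

By Carathéodory's theorem, any $\phi$ in the cone is a nonnegative combination of linearly independent generators. There are finitely many independent sets of generators, so the coefficients are $O(\|\phi\|)$. This proves the lemma.

**LEMMA 3.** *Let $q\ge1$ be finite, $\theta=\alpha^q<1$, $z=\theta^{-1}-1$ and $|s|\le\frac12$.*

(a) *For every policy $R$ of the reduced model,*

$$K_q(R)+s\theta\sum_{t<q}c_t\ \ge\ (1-\theta)K^*+\theta\,\Phi_s(z)-C\theta\delta.$$

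(b) *For every $\pi\in\Pi(x)$,*

$$K_q(\pi)\le(1-\theta)K^*+\theta\{\ell(x,\pi)+zD_\alpha(x,\pi)\}+C\theta\delta.$$

*Proof.*

(a) Put $\lambda=1+s\theta$. Let $y$ be the minimal infinite period $\alpha$-discounted cost in the reduced model with one-period cost $\lambda c/(1-\theta)+\delta w$. Since $c\ge0$, and $c=0$ under some policy, we have $\|y\|\le\|L\|$. Let $b=w-P_ay$, where $P_a$ now refers to the reduced model. Then $\|b\|\le2\|L\|$, and the optimality equation for $y$ gives

$$\frac{\lambda c}{1-\theta}+\delta b+P_ay-y\ge0\tag{9}$$

for all states and actions. We use this inequality in two ways.

First, average (9) with respect to an ergodic distribution. The term $P_ay-y$ has mean zero. So if $c$ has mean zero, then $b$ has a nonnegative mean. Under the remaining ergodic distributions the mean of $c$ is bounded below by a positive constant. Hence there is a constant $M$, independent of $\alpha$, $q$ and $s$, such that lemma 2 applies to $b+Mc$. Thus, under $R$,

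$$\sum_{t<q}(b_t+Mc_t)\ge-C.\tag{10}$$

Second, take the expectation of (9) in period $t$ under $R$, multiply by $\alpha^t-\theta\ge0$ and sum over $t<q$. We have $b_t+y_{t+1}=w_t$ and

$$\sum_{t<q}(\alpha^t-\theta)(y_{t+1}-y_t)=-(1-\theta)y(x)+\delta\sum_{t<q}\alpha^ty_{t+1}.$$

With $\mu_t=(\alpha^t-\theta)/(1-\theta)$, the result is

$$(1-\theta)y(x)\le\lambda\sum_{t<q}\mu_tc_t+\delta\sum_{t<q}\alpha^tw_t-\theta\delta\sum_{t<q}b_t.$$

Now

$$\alpha^t+s\theta-\lambda\mu_t=(1+s)\theta(1-\mu_t),\qquad1-\mu_t\ge1-\alpha^t=\delta\sigma_t.$$

It follows that

$$K_q(R)+s\theta\sum_{t<q}c_t-(1-\theta)y(x)\ \ge\ \theta\delta\Big\{\sum_{t<q}(\tfrac12\sigma_t-M)c_t+\sum_{t<q}(b_t+Mc_t)\Big\}.\tag{11}$$

For $\delta_0$ small we have $\sigma_t\ge2M$ whenever $t\ge4M$. So the first sum on the right has only a bounded number of negative terms. By (10), the right side of (11) is at least $-C\theta\delta$.

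It remains to evaluate $y(x)$. It is attained by a periodic policy $\pi$. With expectations now taken under $\pi$,

$$(1-\theta)y(x)=(1-\theta)K_\infty(\pi)+(1+s)\theta\sum_{t=0}^\infty\alpha^tc_t.$$

The bound on $y$ gives $\lambda\sum\alpha^tc_t\le2\|L\|$, whence $\sum\alpha^tc_t\le4\|L\|$. For each of the finitely many policies outside $\Pi(x)$ this sum tends to infinity as $\alpha\to1$. Therefore $\pi\in\Pi(x)$ if $\delta_0$ is small. By (6), (7) and $1-\theta=\theta z$,

$$(1-\theta)y(x)\ge(1-\theta)K^*+\theta\Phi_s(z)-C\theta\delta.$$

Together with (11) this proves (a).

(b) Let $\bar w$ be the Cesàro limit of $w_t$ under $\pi$. In a finite Markov chain the partial sums of $w_t-\bar w$ are bounded. Summation by parts then gives $\delta\sum_{t\ge0}\alpha^tw_{u+t}=\bar w+O(\delta)$, uniformly in $u\ge0$. Taking $u=0$ and using (7), we get $K_\infty(\pi)=\ell(x,\pi)+\bar w+O(\delta)$. Taking $u=q$ and using $c\ge0$, we get

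$$K_q(\pi)\le K_\infty(\pi)-\theta\bar w+C\theta\delta=(1-\theta)K_\infty(\pi)+\theta\ell(x,\pi)+O(\theta\delta).$$

Now apply (6).

## THE MAXIMAL RETURN IN THE FINITE PERIOD MODEL

From now on $0<\delta\le\delta_0$ and $n>m_0$. We split the horizon into $q$ initial periods and $m$ final periods, where

$$m=\min\{n-1,\lceil\log\delta/\log\rho\rceil\},\qquad q=n-m.$$

For $\delta_0$ small we have $m\ge m_0$. Moreover,

$$m\delta+\rho^m=O(\eta),\qquad\alpha^{-m}=1+O(\eta).$$

Put $\theta=\alpha^q$, $z=\alpha^{-q}-1$ and $Z=\alpha^{-n}-1$. Then, by (8),

$$\theta=\alpha^n(1+O(\eta)),\qquad\Phi_s(z)=\Phi_s(Z)+O(\eta).\tag{12}$$

**THEOREM 1.** *Uniformly for $n>m_0$ and $0<1-\alpha\le\delta_0$, with $x=(i,n\bmod d)$,*

$$V_n(i,\alpha)=(1-\alpha^n)V_\alpha(i)+\alpha^nL_n(i)-\min_{\pi\in\Pi(x)}\big\{(1-\alpha^n)D_\alpha(x,\pi)+\alpha^n\ell(x,\pi)\big\}+O(\alpha^n\eta).$$

*A return within $O(\alpha^n\eta)$ of $V_n(i,\alpha)$ is obtained by following a minimizing $\pi$ up to the last $m=O(\log(1/\delta))$ periods, and an $(m,\alpha)$-optimal policy thereafter.*

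*Proof.* Consider the policies which use actions from the sets $B(\cdot)$ in the first $q$ periods and are $(m,\alpha)$-optimal thereafter. By lemma 1(a), this class contains the $(n,\alpha)$-optimal policies. By lemma 1(b) and (3),

$$V_m(j,\alpha)=\sigma_mg(j)+L_m(j)+O(\eta).$$

Since $\sigma_q+\theta\sigma_m=\sigma_n$, relation (5) shows that the discounted return of a policy $R$ in the class is

$$\sigma_ng(i)+L(x)-K_q(R)+O(\theta\eta).\tag{13}$$

By lemma 3 with $s=0$, the minimum of $K_q(R)$ over the class is

$$(1-\theta)K^*+\theta\Phi_0(z)+O(\theta\delta).\tag{14}$$

By (12), this equals $(1-\alpha^n)K^*+\alpha^n\Phi_0(Z)+O(\alpha^n\eta)$. The minimum in the theorem is $\alpha^n\Phi_0(Z)$, and the definition of $K^*$ gives

$$\sigma_ng(i)+L(x)-(1-\alpha^n)K^*=(1-\alpha^n)V_\alpha(i)+\alpha^nL(x).$$

This proves the formula.

If $\pi$ attains $\Phi_0(Z)$, then $\ell+zD_\alpha\le\Phi_0(Z)=\Phi_0(z)+O(\eta)$. The last assertion now follows from lemma 3(b) and (13).

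For $\pi\in\Pi(x)$ the function $V_\alpha(x,\pi)-g(i)/\delta$ is rational in $\alpha$ and bounded near 1. It is therefore of the form $h(x,\pi)+O(\delta)$, and we obtain the following corollary.

**COROLLARY.** *Under the conditions of theorem 1,*

$$V_n(i,\alpha)=\frac{1-\alpha^n}{1-\alpha}\,g(i)+W_n(i,\alpha^n)+O(\eta),$$

*where*

$$W_n(i,u)=\max_{\pi\in\Pi(x)}\big\{(1-u)h(x,\pi)+u\,[L_n(i)-\ell(x,\pi)]\big\},\qquad(0\le u\le1).$$

*The function $W_n(i,u)$ has period $d$ in $n$ and is convex and piecewise linear in $u$. It joins $W_n(i,0)=h(i)$ to $W_n(i,1)=L_n(i)$.*

*Remark 1.* Suppose that $d=1$. Theorem 1, together with (2) and (8), gives

$$V_{n+1}(i,\alpha)-V_n(i,\alpha)=\alpha^n\{g(i)+O(\eta)\}.$$

Hence the upper and lower bounds of MACQUEEN [11], in the form used in [7], differ by $\alpha^n\delta^{-1}\{\max_jg(j)-\min_jg(j)+O(\eta)\}$.

*Remark 2.* The order of the error in theorem 1 cannot be improved. Take three states. In state 1 we may wait at no cost, or pay 1 and move to state 2. State 2 leads to state 3 with probability $\frac12$ and otherwise to itself, and state 3 is absorbing. There are no other rewards, except $V_0(3)=2$.

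Here $d=1$, $\rho=\frac12$, $V_\alpha=0$ and $L(1)=1$. Waiting forever has $\ell=D_\alpha=0$, so the main term of theorem 1 in state 1 is $\alpha^n$. Paying when $u$ periods remain yields $\alpha^n(2-2^{2-u}-\alpha^{-u})$. Thus, for $n\ge3$ and $\alpha$ near 1,

$$V_n(1,\alpha)=\alpha^n-\alpha^n\min_{1\le u\le n}\{\alpha^{-u}-1+2^{2-u}\}.$$

The minimum is at least $2^{2-n}$. Since $\alpha^{-u}-1\ge u\delta$, it is also at least a positive multiple of $\delta\log(1/\delta)$. So the error is of the exact order $\alpha^n\eta$.

## THE LOSS DUE TO DISCOUNTING

We now turn from the maximal return to the policies which attain it. The next theorem holds for every $(n,\alpha)$-optimal policy, however ties are broken.

**THEOREM 2.** *Fix an initial state $i$ and a residue class of $n$ modulo $d$. There are an integer $J\ge0$, levels $0=\ell_0<\dots<\ell_J$, and functions*

$$\tau_j(\alpha)=\gamma_j(1-\alpha)^{k_j},\qquad\gamma_j>0,\quad k_j\in\{0,\dots,N-1\},\qquad(1\le j\le J),$$

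*with $1>\tau_1>\dots>\tau_J$ near $\alpha=1$, which have the following property. For each $0<\xi<1$ there is a $\delta_1>0$ such that, for $n>m_0$ in the class, $0<\delta\le\delta_1$ and every $(n,\alpha)$-optimal policy $R$:*

(a) *If $\alpha^n\ge(1+\xi)\tau_j(\alpha)$, then $\Lambda_n(i,R)\le\ell_{j-1}+C\eta/\xi$.*

(b) *If $\alpha^n\le(1-\xi)\tau_j(\alpha)$, then $\Lambda_n(i,R)\ge\ell_j-C\eta/\xi$.*

(c) *In all cases $\Lambda_n(i,R)\le\ell_J+C\eta$.*

*Proof.* We first express the loss in terms of $c$. We have

$$\Lambda_n(i,R)=\sum_{t<n}E\{V_{n-t}(X_t)-r(X_t,\Delta_t)-V_{n-t-1}(X_{t+1})\}.$$

For $t<q$ the action lies in $B(X_t)$, so by (3) the corresponding term is $c_t+O(\rho^{n-t})$. The last $m$ terms add up to the expected loss of an $(m,\alpha)$-optimal continuation, which is $O(m\delta)$ by lemma 1(b). Hence

$$\Lambda_n(i,R)=\sum_{t<q}c_t+O(\eta).$$

Since $R$ is optimal, (13) and (14) give $K_q(R)\le(1-\theta)K^*+\theta\Phi_0(z)+C\theta\eta$. Combine this with lemma 3(a), divide by $\theta$ and use (12). We obtain

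$$s\Lambda_n(i,R)\ge\Phi_s(Z)-\Phi_0(Z)-C\eta,\qquad(|s|\le\tfrac12).$$

A policy $\pi$ attains $\Phi_s(Z)$ exactly when it attains $\Phi_0(Z/(1+s))$, and then $\Phi_s(Z)-\Phi_0(Z)\ge s\,\ell(x,\pi)$. Therefore

$$s\{\Lambda_n(i,R)-\ell(x,\pi)\}\ge-C\eta\quad\text{whenever }\pi\text{ attains }\Phi_0\big(Z/(1+s)\big).\tag{15}$$

Next we describe $\Phi_0$. It is the lower envelope of finitely many lines, whose intercepts are constant and whose slopes are rational functions of $\alpha$ near 1. Which lines form the envelope is decided by the signs of finitely many rational functions, and these signs are constant near 1.

So for $\delta\le\delta_0$ the envelope is formed by fixed policies $\pi_0,\dots,\pi_J$, with intercepts $0=\ell_0<\dots<\ell_J$ and slopes $D^0>\dots>D^J=0$. The policy $\pi_j$ is minimizing between $z_j$ and $z_{j+1}$, where $z_0=0$, $z_{J+1}=\infty$ and

$$z_j=\frac{\ell_j-\ell_{j-1}}{D^{j-1}-D^j},\qquad(1\le j\le J).$$

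The functions $z_1<\dots<z_J$ are rational in $\alpha$. They are bounded away from zero, because the slopes are bounded. Hence

$$(1+z_j)^{-1}=\gamma_j\delta^{k_j}(1+O(\delta))\tag{16}$$

for some $\gamma_j>0$ and some integer $k_j\ge0$, with $\gamma_j<1$ if $k_j=0$. This defines $\tau_j$.

To bound $k_j$, observe that

$$D^{j-1}=\sum_{l\ge j}\frac{\ell_l-\ell_{l-1}}{z_l}\le\frac{\ell_J}{z_j}=O(\delta^{k_j}).$$

On the other hand,

$$D^{j-1}=\sum_t\alpha^tE_{\pi_{j-1}}e_\alpha(X_t,\Delta_t),\qquad\text{where }e_\alpha=V_\alpha-r-\alpha P_aV_\alpha\ge0.$$

Since $D^{j-1}>0$, some state-action pair which occurs with positive probability has $e_\alpha\not\equiv0$. We now use a familiar degree count (compare [1, 12]). Let $P(f^*)$ be the $N\times N$ transition matrix of $f^*$. By Cramer's rule, $e_\alpha\det(I-\alpha P(f^*))$ is a polynomial in $\alpha$ of degree at most $N$. The determinant vanishes at $\alpha=1$, so $e_\alpha$ vanishes there to order at most $N-1$. Thus $D^{j-1}$ is at least a positive multiple of $\delta^{N-1}$, and $k_j\le N-1$.

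We can now prove the three assertions.

(a) For small $\delta$, the hypothesis and (16) give $1+Z\le(1+z_j)/(1+\xi/2)$. Hence $Z(1+\xi/2)\le z_j$. Choose $s$ with $1+s=(1+\xi/2)^{-1}$, so that $-\frac13\le s\le-\xi/3$. In (15) we may take $\pi$ among $\pi_0,\dots,\pi_{j-1}$, and (a) follows.

(b) For small $\delta$ we have $1+Z\ge(1+\xi/2)(1+z_j)$, and hence $Z/(1+\xi/2)\ge z_j$. Apply (15) with $s=\xi/2$ and $\pi$ among $\pi_j,\dots,\pi_J$.

(c) Apply (15) with $s=-\frac12$ and $\pi$ among $\pi_0,\dots,\pi_J$.

Finally, if consecutive functions $\tau_j$ coincide, keep one of them, delete the levels between them and renumber. Assertions (a)–(c) remain valid, and the remaining $\tau_j$ are strictly ordered near 1. This completes the proof.

In particular, if $J\ge1$, the loss tends to zero as $n\to\infty$ and $\alpha\to1$, provided that $\alpha^n\ge(1+\xi)\tau_1(\alpha)$. It is not necessary that $\alpha^n\to1$. If $J=0$, no condition on the relative speeds is needed.

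To answer the question with which we began, define two thresholds.

- $\beta_n(\varepsilon)$ is the least $\beta\ge0$ such that, for all $\beta<\alpha<1$ and all initial states, every $(n,\alpha)$-optimal policy has loss at most $\varepsilon$.
- $\alpha_n(\varepsilon)$ is the least $\beta\ge0$ such that $F_n\subseteq F_n(\alpha,\varepsilon)$ for all $\beta<\alpha<1$. This is the threshold in theorem 2(a) of [7].

**THEOREM 3.** *The following holds for all $\varepsilon>0$ outside a finite set.*

(a) *Let $n\to\infty$ in a residue class modulo $d$. Either $\limsup\beta_n(\varepsilon)<1$, or*

$$n(1-\beta_n(\varepsilon))=k\log n-k\log\log n-\log(\gamma k^k)+o(1)$$

*for some integer $0\le k\le N-1$ and some $\gamma>0$. For $k=0$ we read $k^k=1$, and then $\gamma<1$. The alternative which applies, and the pair $(k,\gamma)$, are the same for all sufficiently small $\varepsilon$.*

(b) *Let $n\to\infty$ along a sequence on which $n\bmod d$ and $F_n$ are constant. Either $\limsup\alpha_n(\varepsilon)<1$, or $n(1-\alpha_n(\varepsilon))$ has a finite positive limit.*

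*Proof.*

(a) Exclude from the values of $\varepsilon$ all the levels of theorem 2. If $\ell_J<\varepsilon$ for every initial state, the first alternative holds by theorem 2(c).

Otherwise, for each initial state with $\ell_J>\varepsilon$, choose $j$ with $\ell_{j-1}<\varepsilon<\ell_j$. Let $\tau=\gamma\delta^k$ be the largest, near $\alpha=1$, of the corresponding functions $\tau_j$. This choice is the same for all $\varepsilon$ below the least positive level.

Fix a small $\xi>0$. By theorem 2 there is a $\delta_2>0$ with the following property for large $n$ and $\delta\le\delta_2$. All losses are at most $\varepsilon$ when $\alpha^n/\tau\ge1+\xi$, and some loss exceeds $\varepsilon$ when $\alpha^n/\tau\le1-\xi$. The ratio $\alpha^n/\tau(\alpha)$ increases with $\alpha$ and exceeds $1+\xi$ near $\alpha=1$. At $\delta=\delta_2$ it tends to zero as $n\to\infty$. Since $\xi$ is arbitrary, $\beta_n=\beta_n(\varepsilon)$ satisfies

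$$\beta_n\to1,\qquad\beta_n^n/(1-\beta_n)^k\to\gamma.$$

Put $u_n=-n\log\beta_n$. Then $1-\beta_n\sim u_n/n$, so that

$$u_n=k\log n-k\log u_n-\log\gamma+o(1).$$

For $k=0$ this gives $u_n\to-\log\gamma$. For $k\ge1$ it gives $u_n\sim k\log n$, which we substitute on the right. In both cases $n(1-\beta_n)=u_n+O(u_n^2/n)$, and (a) follows.

(b) For $f\in F_n$ we have $f(i)\in B(i)$ by lemma 1(a). By the corollary, the amount by which $f(i)$ falls short of the maximum in (1) is $G(i,f,\alpha^n)+O(\eta)$, where

$$G(i,f,u)=W_{n+1}(i,u)+g(i)-r(i,f(i))-\sum_jp_{ij}(f(i))W_n(j,u).$$

Let $\Gamma(u)$ be the maximum of $G(i,f,u)$ over all $i$ and all $f\in F_n$. It is continuous and piecewise linear, it is the same for all $n$ in the sequence, and $\Gamma(1)=0$ by (3). Only finitely many functions $\Gamma$ can arise. Exclude their values at the endpoints and breakpoints from the values of $\varepsilon$.

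If $\max\Gamma<\varepsilon$, the first alternative holds. Otherwise the equation $\Gamma(u)=\varepsilon$ has a largest root $u^*\in(0,1)$, and $\Gamma$ is strictly decreasing near $u^*$. For small $\xi>0$ and large $n$, the inclusion $F_n\subseteq F_n(\alpha,\varepsilon)$ then holds whenever $\alpha^n\ge u^*+\xi$, and it fails when $\alpha^n=u^*-\xi$. Hence $\alpha_n(\varepsilon)^n\to u^*$, and $n(1-\alpha_n(\varepsilon))\to-\log u^*$.

*Remark 3.* Every pair $(k,\gamma)$ with $k\ge0$ an integer and $\gamma>0$, where $\gamma<1$ if $k=0$, occurs in some model. Give the initial state two actions. The first leads to an absorbing state, and all its rewards, including the terminal one, are zero. The second starts a deterministic path whose rewards in periods $0,\dots,k$ are the coefficients of the polynomial $-\gamma(1-\alpha)^k$. This path ends in another absorbing state, with reward 0 and terminal reward 1. For $n>k$ the second action is better without discounting. With discounting it is strictly better exactly when $\alpha^n>\gamma(1-\alpha)^k$.

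*Remark 4.* The bound $k\le N-1$ is attained for every $N\ge3$. Put $k=N-1$. Let the states $1,\dots,k$ form a deterministic cycle, with rewards defined by

$$\sum_{j=1}^kr(j)\alpha^j=1-\alpha^k-(1-\alpha)^k.$$

These rewards add up to zero. In state $N$, action $a_1$ earns $-1$ and leads to state 1. Action $a_2$ earns $-\frac12$ and leads to state 1 or state $N$, with probability $\frac12$ each.

If $S$ is the period in which state $N$ is left, the infinite period discounted return from $N$ is

$$-\frac{\delta^k}{1-\alpha^k}\,E\,\alpha^S.$$

So every periodic policy has $D_\alpha=O(\delta^k)$, and $D_\alpha=0$ only if $a_2$ is always used.

Take $V_0(N)=0$. Choose $V_0$ on the cycle so that $V_{u-1}(1)$ equals 2 when $k$ divides $u$ and equals 1 otherwise. If $k$ divides $n$, the undiscounted return from $N$ is the probability that $S<n$ and $k$ divides $S$. This is 1 under $a_1$, whereas always using $a_2$ gives $\ell=\Pr(k\nmid S)>0$. Hence $J\ge1$. By (16) and $D_\alpha=O(\delta^k)$, every $k_j$ equals $N-1$.

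*Remark 5.* The positive tolerance in theorem 3 is essential. Theorem 2(b) of [7] gives the exact inclusion $F_n(\alpha)\subseteq F_n$ for $\alpha$ near 1, but this may require $\alpha$ to be exponentially near 1. In the example of remark 2, the only rule in $F_n$ for $n\ge2$ is to pay at once. With discounting, paying one period later is strictly better as soon as $\delta\alpha^{-n-1}>2^{1-n}$. Thus $F_n(\alpha)$ and $F_n$ are disjoint whenever $1-\alpha\ge2^{1-n}$. Yet $J=0$ in that example, so the total loss tends to zero however $n\to\infty$ and $\alpha\to1$.
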